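# Recursive decoding of trees – a sharp threshold for the size of the network

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive decoder restores a tree from a real vector by applying the same feedforward network at every node. Hammer showed that $2^{\Omega(T)}$ neurons are needed to decode all labeled binary trees of height at most $T$. We replace this estimate by an asymptotically exact criterion. For piecewise linear decoders with encoding dimension $m$ and $L$ hidden layers of width $w=T^{\omega(1)}$, decoding becomes possible when

$$mL\sum_{j<T}\log_2\bigl(1+w\min\{1,2^j/m\}\bigr)$$

reaches $I_T$, the binary logarithm of the number of trees, up to a factor $1+o(1)$. For fixed $m$ and $L$, the least number of neurons is therefore doubly exponential, namely $2^{(1+o(1))I_T/(mLT)}$. This value extends to piecewise polynomial activations with a break, and to the logistic function with weights up to a triply exponential bound. For free dimension we determine the least number of neurons including its leading constant. For the rectifier and unrestricted depth it is $(1+o(1))\sqrt{24I_T/T}$.

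**Keywords:** Recursive autoassociative memory, structured data, decoding, capacity, node complexity

## 1 Introduction

Sentences, terms, and programs are built from parts, and much of their meaning lies in how the parts are nested. Neural networks operate on vectors of fixed length. Recursion connects the two: a network encodes a tree by combining the codes of its subtrees, and decodes it by splitting a code into a label and codes for the subtrees. The recursive autoassociative memory [12] and its labeled version [15] follow this principle.

Hammer [6] showed that the two directions have very different costs. A fixed number of neurons can encode symbolic trees. Decoding all binary trees of height at most $T$ is possible with exponentially many neurons, and $2^{\Omega(T)}$ are necessary however the codes are chosen [6, Theorem 8]. The lower bound covers the Heaviside function, piecewise polynomials, and the logistic function. Later work on tree autoencoders refers to it as the theoretical limit of the approach [11].

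The proof in [6] rests on the Vapnik–Chervonenkis (VC) dimension. With the estimates of [5] it yields $2^{T/2-o(T)}$ neurons for piecewise polynomials, and with those of [7] it yields $2^{T/4-o(T)}$ for the logistic function. Square roots and fourth roots also occur for the related problem of selecting one bit of a string [8,10]. Non-recursive threshold decoders are studied in [1]. These results do not tell us which architectures can decode. In particular, one would like to know the cost of keeping the codes short and the network shallow.

We answer this question with a sharp threshold in terms of dimension, depth, and width (Theorem 6). For bounded dimension and depth, the exponential lower bound becomes doubly exponential, and we find the exact constant in the exponent (Theorem 7). For free dimension, we find the least number of neurons up to a factor $1+o(1)$ (Theorem 8).

Several tools come from earlier work. Counting sign patterns layer by layer is the method of [2,3], and counting all polynomials which a computation may encounter is that of [5]. Describing a polyhedron through a few tight constraints is familiar from linear programming and sample compression [4]. Approximations of the logistic function serve lower bounds in [10,14]. Digit extraction appears in [2,3,9], expansions with gaps in [13], and iterated tent maps in [16]. Our contribution consists of a count which involves only $m$ paths of the tree, and of decoders which attain this count to first order.

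Section 2 defines the dynamics. Section 3 bounds the number of trees which a network can decode. Section 4 states the threshold and its consequences. All proofs are in the appendix.

## 2 Network dynamics

We address the positions in a tree by words over $\{0,1\}$. All logarithms have base 2, and asymptotic statements refer to $T\to\infty$.

**Definition 1** *Let $\mathcal T_T$ be the set of binary trees with labels in $\{0,1\}$ and height at most $T$, including the empty tree. Their nodes are words of length less than $T$. For $t\in\mathcal T_T$ and a word $u$, let $t(u)$ be the label at $u$, or $-1$ if $u$ is not a node. Put $I_T=\log|\mathcal T_T|$.*

The recursion $|\mathcal T_{T+1}|=1+2|\mathcal T_T|^2$ gives $I_T=(\kappa+o(1))2^T$ with $\kappa=1.312\ldots$

**Definition 2** *A decoder of dimension $m$ with $L\ge1$ layers is a feedforward network*

$$g=(g_*,g_0,g_1):\mathbb R^m\to\mathbb R\times\mathbb R^m\times\mathbb R^m$$

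*whose hidden neurons form $L$ possibly empty layers. A hidden neuron applies the activation $\sigma$ to an affine combination of the inputs and of all earlier layers. The outputs are affine combinations of inputs and hidden neurons. With $n$ hidden neurons, the total number of neurons is $N=3m+1+n$.*

*For $x\in\mathbb R^m$, the state at the empty word is $x$, and $x_{ub}=g_b(x_u)$. We call $x$ a code of $t$ if $|g_*(x_u)-t(u)|\le1/4$ whenever $u$ is the empty word or a child of a node of $t$. The network decodes $t$ if $t$ has a code.*

This is the dynamics of [6], with the empty tree recognized by $g_*<-1/2$. If an arbitrary stopping set is permitted instead, the counts below still apply to complete trees. The lower bounds then hold with $2^T-1$ in place of $I_T$. Nonlinear output neurons can be treated as one more hidden layer. As in the lower bound of [6], the codes are arbitrary.

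**Definition 3** *An activation is piecewise polynomial if $\mathbb R$ splits into finitely many intervals, the pieces, on each of which it is a polynomial. It is piecewise linear if these polynomials are affine. It has a break if the polynomials immediately to the left and right of some point differ.*

The Heaviside function $H$ and the rectifier $\operatorname{relu}(s)=\max\{0,s\}$ are piecewise linear with a break. The logistic function is $\operatorname{sgd}(s)=1/(1+e^{-s})$. A *weight bound* $B\ge2$ limits the absolute values of all weights and biases. We impose one only for the logistic function.

## 3 Capacity of the architecture

The VC dimension is usually known only up to constant factors, so we count trees directly. The *capacity* $C_T(g)$ is the logarithm of the number of trees in $\mathcal T_T$ which $g$ decodes. For positive integers $m,L,w$, put

$$w_j=w\min\{1,2^j/m\},\qquad \Phi=mL\sum_{j=0}^{T-1}\log(1+w_j).$$

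If each layer has $w$ neurons, then at depth $j$ a layer is evaluated $2^j$ times. This gives $w2^j/m$ neurons per coordinate of the code. The minimum expresses that branching stops adding capacity once there are $m$ branches.

**Theorem 4** *Let $g$ have dimension $m$ and $n\le Lw$ hidden neurons in $L$ layers. Let its activation be piecewise linear with $D$ pieces, and put $Q=2^T(Dn+2)$. Then*

$$C_T(g)\le m\log\Bigl(1+\frac{2eQ}{m}\Bigr)+\min\Bigl\{mL\sum_{j<T}\log(1+2eDw_j),\ \ n\log D\sum_{j<T}\min\{2^j,m\}\Bigr\}.$$

For the other activations we use coarser estimates. Part (a) below is a direct application of the methods of [3,5].

**Theorem 5** *Let $g$ have dimension $m$, $L$ layers, and $N$ neurons.*

*(a) If the activation has at most $D\ge2$ polynomial pieces of degree at most $D$, then*

$$C_T(g)\le m(LT+1)\bigl(\log N+O(LT\log D)\bigr)\quad\text{and}\quad C_T(g)=O(mNT\log D).$$

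*(b) For the logistic function with weight bound $B$, both estimates hold with $D=O(LT\log(NB))$. In addition, $C_T(g)=O(mLT\log(NB))$.*

*The implied constants are absolute.*

## 4 Decoding ability

A decoder for all of $\mathcal T_T$ has capacity $I_T$. Our main result says that this is the only obstacle.

**Theorem 6** *Let $\sigma$ be piecewise linear with a break, and let $0<\epsilon<1$. Let $m,L,w$ be any positive integers depending on $T$ such that $\log w/\log T\to\infty$. The following hold for all large $T$.*

- *If $\Phi\ge(1+\epsilon)I_T$, then some decoder of dimension $m$ with $L$ layers of at most $w$ neurons each decodes all of $\mathcal T_T$.*
- *Every decoder of dimension $m$ with at most $Lw$ hidden neurons in $L$ layers has capacity at most $(1+\epsilon)\Phi$. If $\Phi\le(1-\epsilon)I_T$, it therefore decodes at most a fraction $2^{-\epsilon^2I_T}$ of the trees.*

*The first item also holds for every piecewise polynomial activation with a break. It holds for the logistic function with weight bound $(2^Tw)^{O(LT)}$, and with weight bound $(2^Tw)^{O(L)}$ if $m\ge T^5$.*

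To attain $\Phi$, nearly every layer must extract digits at nearly the largest possible rate. The network has to do so before it knows which digits its descendants will need, and it must still emit every label on time.

Write $N_\sigma(T,m,L)$ for the least number of neurons in a decoder for all of $\mathcal T_T$ with dimension at most $m$ and at most $L$ layers. The entry $\infty$ means that a parameter is unrestricted. We first consider short codes.

**Theorem 7** *Assume $mL^2\le2^T/T^4$. Let $\sigma$ be piecewise polynomial with a break, or the logistic function with a weight bound satisfying $2T\le\log\log B=o\bigl(2^T/(mL^2T^2)\bigr)$. Then*

$$\log N_\sigma(T,m,L)=(1+o(1))\frac{I_T}{mLT}.$$

For example, dimension 2 suffices for encoding symbolic trees with a fixed network [6, Theorem 6]. Decoding from this dimension with one hidden layer takes $2^{(\kappa/2+o(1))2^T/T}$ neurons. Longer codes are much cheaper.

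**Theorem 8**

- *Let $\sigma$ be piecewise linear with a break, and assume $(\log L)/T\to\lambda\in[0,1/2)$. Then*
$$N_\sigma(T,\infty,L)=\frac{6+o(1)}{1-2\lambda}\cdot\frac{I_T}{LT^2}.$$
- *With no restriction on dimension or depth,*
$$N_{\operatorname{relu}}(T,\infty,\infty)=(1+o(1))\sqrt{24I_T/T}.$$

Thus a single hidden layer already gains a factor of order $T^2$ over storing each label in its own coordinate. For the remaining activations we obtain the order or the exponent.

**Theorem 9**

- *For fixed $L$, we have $N_\sigma(T,\infty,L)=\Theta(2^T/T^2)$ if $\sigma$ is piecewise polynomial with a break. The same holds for the logistic function with weight bound $2^{cT}$, for every sufficiently large constant $c$.*
- *For every weight bound with $T\le\log\log B\le2^{o(T)}$, we have $N_{\operatorname{sgd}}(T,\infty,\infty)=2^{T/2+o(T)}$.*

## 5 Conclusions

For wide piecewise linear networks, the single quantity $\Phi$ decides to first order whether all trees of a given height can be decoded. Dimension and depth enter it almost linearly, whereas width enters logarithmically. Hence shallow decoders for short codes are exponentially larger than the bound of [6] requires.

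Two questions remain open here. Our logistic lower bounds need a weight bound, and for arbitrary weights we do not improve on $2^{T/4-o(T)}$. Also, Theorem 6 leaves out widths which are polynomial in $T$. Among narrow networks we determine only the optimum for the rectifier.

## Appendix

We use two standard bounds on the number of sign vectors in $\{-,0,+\}^s$ taken by $s$ functions on $\mathbb R^m$. For affine functions, the largest number $f(s,m)$ obeys $f(s,m)\le f(s-1,m)+2f(s-1,m-1)$. It is therefore at most

$$\sum_{i\le m}2^i\binom si\le\Bigl(1+\frac{2es}{m}\Bigr)^m. \tag{1}$$

The inequality follows from $1/i!\le\binom mi(e/m)^i$ for $i\le m$.

For $s\ge m$ polynomials of degree at most $d\ge1$, the number is at most $(8eds/m)^m$ [5,17]. Repeating polynomials gives, for every $s\ge1$, the bound

$$(8eds)^m. \tag{2}$$

### Proof of Theorem 4

**Proof:** Evaluate $g$ at all words of length less than $T$. At each word, perform the following two-valued *tests*. For every hidden neuron and every boundary between consecutive pieces, ask whether its argument belongs to a piece below the boundary. Also ask whether $g_*>-1/2$ and whether $g_*>1/2$. There are at most $Q$ tests, and their outcomes at a code determine the tree.

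Choose one code $x$ for every decoded tree. Consider a test at a word $u$. Freeze the pieces which the hidden neurons use for $x$ at all prefixes of $u$, including $u$. The outcome at $x$ then becomes an affine inequality $f(\xi)\ge0$ or $f(\xi)>0$ in the initial state $\xi$, satisfied by $\xi=x$.

Fix $\delta>0$ such that $f(x)\ge\delta$ for all strict inequalities of all the finitely many chosen codes. Replace $f>0$ by $f\ge\delta$. The inequalities of $x$ now define a nonempty closed polyhedron $P(x)$. By induction along the computation, every point of $P(x)$ has the same outcomes as $x$.

Let $x^*$ be the point of least Euclidean norm in $P(x)$. Let $A$ be the affine space on which the inequalities that are tight at $x^*$ hold with equality. Near $x^*$, the space $A$ lies in $P(x)$. Thus $x^*$ is a local, and hence the unique global, minimizer of the norm on $A$. At most $m$ of the equations suffice to define $A$. Consequently $x^*$, and with it the tree, is determined by:

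1. a set of at most $m$ tests together with their outcomes;
2. the pieces used at the words in $U$, the set of all prefixes of the words where these tests take place.

By the inequality in (1), there are at most $(1+2eQ/m)^m$ choices for the first datum. Fix one. The set $U$ has at most $\min\{2^j,m\}$ words of length $j$. The second datum has at most $D^{n|U|}$ values, which gives the second term of the minimum.

For the first term, reveal the pieces on $U$ by increasing depth, and within a depth by increasing layer. Let layer $\ell$ have $n_\ell$ neurons. Given everything revealed before, its pieces at depth $j$ depend on the signs of at most $Dn_\ell\min\{2^j,m\}$ affine functions. By (1), the logarithm of the number of values is at most

$$m\sum_{j<T}\sum_{\ell\le L}\log\bigl(1+2eDn_\ell\min\{1,2^j/m\}\bigr).$$

Concavity and $\sum_\ell n_\ell\le Lw$ finish the proof. $\square$

### Proof of Theorem 5

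**Proof:** (a) Use the same tests, at most $2^TND$ in all. Reveal them in $LT+1$ rounds: one for each depth and layer, and a last one for the labels. Given the earlier rounds, each round concerns polynomials of degree at most $D^{LT}$. By (2),

$$C_T(g)\le m(LT+1)\log\bigl(8e\,2^TND^{LT+1}\bigr).$$

Alternatively, list for each test the polynomials arising from all choices of pieces along its path. There are at most $D^{NT}$ choices, and the degrees are at most $D^{NT}$. The signs of all listed polynomials determine all outcomes. One application of (2) gives the second estimate.

(b) Put $\zeta=(2NB)^{-(L+1)T-2}$. The logistic function is holomorphic and bounded by 1 for $|\operatorname{Im}s|\le\pi/2$. On an interval of length 1, its Taylor polynomial of degree $d$ at the midpoint therefore has error at most $2^{-d}$. Use these polynomials for $|s|\le\log(1/\zeta)$, and the constants 0 and 1 outside. This gives a uniform $\zeta$-approximation with $O(\log(1/\zeta))$ pieces of degree $O(\log(1/\zeta))$.

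Substitute it for $\operatorname{sgd}$. A path has at most $(L+1)T$ layers, counting outputs. Since $\operatorname{sgd}$ is 1-Lipschitz, each layer turns an error $E$ into at most $NBE+\zeta$. All labels thus change by less than $1/4$. The tests still determine the tree, so the proof of (a) applies.

For the last estimate, write each state coordinate, hidden argument, and label of the logistic network as $\alpha(x)+\rho$. Here the linear function $\alpha$ collects the contributions of $x$ which pass through no hidden neuron. Hidden outputs lie in $[0,1]$, so $|\rho|\le R:=(2NB)^{T+1}$.

Compare each of the at most $2^TN$ functions $\alpha$ with all multiples of $\zeta$ of absolute value at most $R+2/\zeta$. By (1), this splits $\mathbb R^m$ into $(2NB)^{O(mLT)}$ cells. Take two codes in one cell. For each $\alpha$, either their values differ by at most $\zeta$, or both lie beyond $R+1/\zeta$ in absolute value and have the same sign.

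In the second case the outputs of the corresponding hidden neuron differ by at most $\zeta$, and a corresponding label cannot lie in $[-5/4,5/4]$. Hence the differences of the hidden outputs and of the parts $\rho$ obey the same recursion $E\mapsto NBE+\zeta$. Wherever both decodings produce a label, the labels differ by less than $1/2$. The two codes therefore belong to the same tree. $\square$

### Proof of Theorem 6

**Proof:** We begin with a linear device, *direct storage up to depth $\mu$*. It has one coordinate for every word $p$ with $|p|<\mu$. In $x_u$, this coordinate holds $t(up)+1$ if $|up|<\mu$, and 0 otherwise. Coordinate $p$ of $x_{ub}$ is coordinate $bp$ of $x_u$, or 0 if $|p|=\mu-1$. The coordinate of the empty word supplies $t(u)+1$ as long as $|u|<\mu$, and vanishes afterwards.

If $m\ge2^T$, direct storage with $\mu=T$ proves the first item. The second is then trivial, because $\Phi\ge2^T\log(1+w/2)\ge I_T$. So assume $m<2^T$.

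*Estimates.* Put

$$\phi_j=\log(1+w_j),\qquad F=\sum_{j<T}\phi_j,\qquad \theta=\sqrt{\log w\log T}.$$

Then $\log T=o(\theta)$ and $\theta=o(\log w)$. Since $\phi_{T-i}\ge\log w-i$, we have $\log w\log T=o(F)$. Thus any $O(\log T)$ terms of $F$ sum to $o(F)$.

The terms with $\phi_j<\theta$ also sum to $O(\theta^2)=o(F)$, since the corresponding $w_j$ form a geometric progression of ratio 2. Finally, $F\ge(T-\log m-1)\log w$.

*The second item.* In Theorem 4, the first summand is

$$m\cdot O(1+T-\log m+\log L+\log w)=o(mLF).$$

Moreover, $\log(1+2eDw_j)$ is at most $\phi_j+\log(2eD)$ and at most $2eD\phi_j$. Use the former bound when $\phi_j\ge\theta$ and the latter otherwise. This gives $C_T(g)\le(1+o(1))\Phi$.

For the first item, fix $0<\eta<1/3$ with $(1-\eta)^2(1+\epsilon)>1$. We build a Heaviside decoder with $o(w)$ neurons per layer which outputs $t(u)$ at all words with $|u|\le T$. On the states which occur, every hidden argument will have absolute value at least $1/4$.

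*Items.* Put $r=\lfloor\log\log T\rfloor$ and $a=\lceil2\log T\rceil$. The *item* of a word $u$ with $|u|<T-r$ is $t(u)$, written with two bits. The item of a word of length $T-r$ is the subtree at that word, written with $\lceil I_r\rceil$ bits.

For every $|u|\le T$, the value $t(u)$ is a fixed function of one item, which we say *serves* $u$. An item has at most $2\log T$ bits and serves at most $2\log T$ words. The items at or below a word of length $j\le T-r$ have total length at most

$$2^{T-r-j}(I_r+3)=(1+o(1))2^{-j}I_T. \tag{3}$$

Items of words shorter than $T-a$ are called *early*. They contribute at most $2^{T-a-j+1}$ of these bits.

We pack items consecutively into digits of at least $\theta/2$ bits and never split an item. This wastes a fraction $o(1)$ of the space. The layout does not depend on $t$.

*Readers.* Put $\beta=4w$. A finite string of digits $d_i\in\{0,\dots,w-1\}$ is stored as

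$$y=\sum_{i\ge0}d_i\beta^{-i}\in[d_0,d_0+1/4].$$

A *form* is an affine combination of inputs and hidden neurons. Suppose a form $y$ stores a string with $d_0<2^h\le w$. A *table* on $y$ consists of the $2^h+1$ neurons $H(y-i+1/2)$, $0\le i\le2^h$. Their consecutive differences are the indicators of $d_0=i$, so every function of $d_0$ becomes a form. If instead $|y|\ge2w$, all differences vanish, and we call the table *idle*.

A *reader* consists of tables on $y_0=y$ and on $y_{\ell+1}=\beta(y_\ell-d_\ell)$, in consecutive layers. It extracts one digit per layer. If its first table is idle, then all are, and it returns zeros.

To *gate* a table or reader by an integer-valued form $k$, replace $y$ by $y+Kk$, where $K\ge2w+\max|y|$ over the states which occur. It then works as before when $k=0$ and is idle otherwise.

*Case 1: $m\ge T^5$.* Choose $\mu$ with $2T^2\le m2^{-\mu}<4T^2$, so that $a<\mu\le T-a$. Put

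$$m_0=\lfloor(1-\eta)m2^{-\mu}\rfloor,\qquad J=\{s:a\le s<T-a,\ \phi_s\ge\theta\},\qquad h_s=\lfloor(1-\eta)\phi_s\rfloor.$$

Each word $v$ of length $\mu$ owns $m_0$ digit strings, its *tapes*. A tape consists of *windows* $0,\dots,T-1$ of $L$ digits each. The digits of window $s\in J$ have $h_s$ bits. All other digits are zero. By the estimates above, the tapes of $v$ offer

$$m_0L\sum_{s\in J}h_s=\bigl((1-\eta)^2-o(1)\bigr)2^{-\mu}\Phi$$

bits. By (3), they can hold all items at or below $v$.

Since $w_{\mu-1}\ge w/(8T^2)$, we have $\mu-1\in J$, and the windows with this index offer at least $2^{T-\mu}/T$ bits. We fill them first and begin with the early items, which all fit there. We use the same layout for every $v$. It follows that the item serving a word of length $j\ge\mu$ lies in a window of index less than $j$.

Write $[\,\cdot\,]$ for the prefix of length $\mu$. At a word $u$ of length $j$, the state consists of the following coordinates.

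- For $p\in\{0,1\}^\mu$ and $i\le m_0$, the coordinate $y_{p,i}$ stores the windows $j,j+1,\dots$ of tape $i$ of $[up]$.
- For $q\in\{0,1\}^{\mu-a}$, $i\le m_0$, and $s\in J$, the *buffer* $\bar y_{q,i,s}$ stores window $s$ of tape $i$ of $[uq]$ if $s<j$. Otherwise it is zero.
- A clock holds $c=j$. An address holds $z=0$ if $j<\mu$, and the binary number $1u'$ if $u=[u]u'$.
- There is direct storage up to depth $\mu$.

These are at most $(1-\eta)m+m/T+2^\mu+2\le m$ coordinates. Their values at the empty word are the code of $t$.

Let $\omega_{v,i}$ store window $j$ of tape $i$ of $v$. Let $p'$ and $q'$ be $bp$ and $bq$ without their last letters. The state at $ub$ is given by

$$y_{p,i}\leftarrow\beta^L\bigl(y_{p',i}-\omega_{[ubp],i}\bigr),\qquad \bar y_{q,i,s}\leftarrow\bar y_{q',i,s}+\mathbf 1_{c=s}\,\omega_{[ubq],i},$$

$$c\leftarrow c+1,\qquad z\leftarrow2z+b\,\mathbf 1_{c\ge\mu}+\mathbf 1_{c=\mu-1}.$$

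The address needs two neurons. At depths outside $J$, all $\omega$ vanish. At depth $s\in J$, the word $[up]$ depends only on the first $\max\{\mu-s,0\}$ letters of $p$. These letters have at most $w/w_s$ values. For each $s$, each value, and each $i$, apply one reader, gated by $c-s$, to a representative $y_{p,i}$. Only the readers of the current depth are active. Hence all updates are fixed forms.

For the labels, apply an ungated reader to each buffer with $q=0\cdots0$. At $u=[u]u'$, the item serving $u$ is already in one of these buffers, in a digit determined by $u'$. For each $u'$, add a copy of the table for that digit, gated by $z$ minus the binary number $1u'$. This copy yields $t(u)+1$ at words with suffix $u'$ after position $\mu$, and zero elsewhere. Define $g_*$ as the sum of these forms and of the output of direct storage, minus 1.

Each digit of window $s$ needs at most $2h_s\log T$ copies. So the number of neurons per layer is at most

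$$T^{O(1)}\sum_{s\in J}\frac{w}{w_s}\,h_s2^{h_s}\le w\,T^{O(1)}2^{-\eta\theta/2}=o(w).$$

All weights are at most $(2^Tw)^{O(L)}$.

*Case 2: $m<T^5$.* Here there may be no room for buffers. Instead, each path discards windows until it reaches the one it needs.

Put $L'=L$ if $L<T^2$, and $L'=L-T-1$ otherwise. Use $m$ tapes with windows $0,\dots,T-2a-1$. Each window has $L'$ digits of $h=\lfloor(1-\eta)\log w\rfloor$ bits. Taken across all tapes, each window offers at least $(1-\eta-o(1))\Phi/T$ bits.

Distribute the words of length $a$ evenly among the windows. Into each window put all early items of the tree, and all other items below the words assigned to it. By (3), this takes $(1+o(1))I_T/T$ bits, so it fits.

Put $s(u)=0$ for $|u|\le a$. Otherwise put $s(u)=\min\{|u|-a,\tau\}$, where $\tau$ is the window assigned to the first $a$ letters of $u$. If $|u|\ge T-a$, then $s(u)=\tau$. Hence window $s(u)$ always contains the item serving $u$. The difference $\Delta(u)=s(ub)-s(u)\in\{0,1\}$ does not depend on $b$.

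Let $z=z(u)$ be the binary number $1u$. Coordinate $i$ of the state at $u$ is

$$X_i=\beta z+\beta^{-s(u)L'}y^{(i)},$$

where $y^{(i)}$ stores the windows $s(u),s(u)+1,\dots$ of tape $i$. If $\omega_i$ stores window $s(u)$ alone, the update is

$$X_i\leftarrow X_i+\beta(z+b)-\Delta(u)\beta^{-s(u)L'}\omega_i .$$

Suppose $L<T^2$. Then $\Phi\ge I_T$ implies $\log(1+w)\ge2^T/T^8$, so $2^T=w^{o(1)}$. Give each word $u$ and each $i$ its own reader on $\beta^{s(u)L'}(X_i-\beta z(u))$. It is idle at every other word. These readers supply the indicator of $u$ and its products with $\omega_i$ and with $t(u)$. Summing over $u$ gives all outputs. Each layer has at most $2^{T+1}m(2^h+1)=o(w)$ neurons.

Suppose $L\ge T^2$. Since $X_1/\beta\in[z,z+1/4]$, binary search with half-integer thresholds makes $z$ a form, using one neuron in each of the first $T+1$ layers. The number $k=2s(u)+\Delta(u)$ depends only on $|u|$ and the first $a$ letters. It is thus a step function of $z$ with at most $(T+1)2^a$ steps, and the first layer computes it from $X_1/\beta$.

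For each $i$ and each possible pair $(s,\Delta)$, use the remaining layers for a reader on $\beta^{sL'}(X_i-\beta z)$, gated by $k-2s-\Delta$. This gives the update. For each word $u$, copy the appropriate table of the reader for $(s(u),\Delta(u))$ and gate it by $z-z(u)$. This gives the label as in Case 1. Each layer has $T^{O(1)}h2^h=o(w)$ neurons.

In both variants the weights are at most $(2^Tw)^{O(LT)}$.

*Change of activation.* Only finitely many hidden arguments $s$ occur, and all satisfy $|s|\ge1/4$. Suppose $\sigma$ equals the polynomial $P$ immediately to the left of $\xi$, and $P+R$ immediately to the right, with $R\ne0$ of degree $d$. Choose $\alpha>0$ small, and then $\tau>0$ much smaller. For all occurring $s$, the $d$-th finite difference of

$$\sigma(\xi+\alpha s+i\tau),\qquad i=0,\dots,d,$$

equals $P_1(s)+cH(s)$, where $c\ne0$ and $\deg P_1\le\deg P$.

If $P\ne0$, take $\deg P+1$ further neurons operating inside the left piece, computing equally spaced translates of a polynomial in $s$ of degree $\deg P$. These span all polynomials of at most that degree, so they cancel $P_1$. Thus $O(1)$ neurons in the same layer replace each Heaviside neuron exactly. The width remains below $w$.

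For the logistic function, replace $H(s)$ by $\operatorname{sgd}(\gamma s)$. Let $B_0\ge1$ bound the original weights. If all earlier hidden outputs on a path have error at most $e^{-\gamma/8}$, then the next argument $s$ or label has error at most $e^{-\gamma/8}(2NB_0)^{T+2}$. For a suitable $\gamma=O(T\log(NB_0))$ this is at most $1/8$. The next hidden output then again has error at most $e^{-\gamma/8}$. By induction all labels are accurate to $1/8$, and the stated weight bounds hold. $\square$

### Proof of Theorem 7

**Proof:** Put $X=I_T/(mLT)$, so $X\ge LT^3$. For the upper bound take $w=\lceil2^{(1+2\epsilon)X}\rceil$. Every term of $\Phi/(mL)$ is at least $\log w-T$, so $\Phi\ge(1+\epsilon)I_T$. Theorem 6 gives a decoder with

$$N\le3m+1+Lw\le2^{(1+3\epsilon)X}.$$

In the logistic case, the logarithm of its weight bound is $O(LT(T+X))=O(2^T)$, which is permitted.

For the lower bound, assume $\log N\le X$ and apply Theorem 5. For piecewise polynomials, $D$ is constant. For the logistic function, $\log D=O(T+\log\log B)$. In both cases $LT\log D=o(X)$. Hence $I_T\le m(LT+1)(\log N+o(X))$, which gives $\log N\ge(1-o(1))X$. $\square$

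### Proof of Theorem 8

**Proof:** For the first item, put $M=2I_T/((1-2\lambda)LT^2)$. Suppose $m=\Theta(M)$ and $w=2^{o(T)}M/L$. Then, uniformly in $j$,

$$\log(1+w_j)=\max\bigl\{0,\min\{j-\lambda T,(1-2\lambda)T\}\bigr\}+o(T).$$

These terms sum to $(1-2\lambda+o(1))T^2/2$, so $\Phi=(1+o(1))I_T\,m/M$.

With $m=\lceil(1+2\epsilon)M\rceil$ and $w=\lceil M/(LT)\rceil$, Theorem 6 gives a decoder with at most $(3+6\epsilon+o(1))M$ neurons. Conversely, for small $\epsilon$, a decoder with at most $3(1-2\epsilon)M$ neurons can be padded to dimension $m=\lfloor(1-2\epsilon)M\rfloor$. It has at most $Lw$ hidden neurons for $w=\lceil3M/L\rceil$. Then $\Phi\le(1-\epsilon)I_T$, so it cannot decode all trees. Thus $N_\sigma(T,\infty,L)=(3+o(1))M$.

*Lower bound for the rectifier.* We may assume $N=O(\sqrt{2^T/T})$. Theorem 4 with $D=2$ gives

$$I_T\le mn(T-\log m+2)+O(mT).$$

This forces $\log m=T/2-O(\log T)$, and then $mn\ge(2-o(1))I_T/T$. Hence

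$$N\ge2\sqrt{3mn}\ge(1-o(1))\sqrt{24I_T/T}.$$

*Upper bound for the rectifier.* Put $m=\lceil(1+\epsilon)\sqrt{2I_T/(3T)}\rceil$ and $n=3m$. It suffices to construct a decoder with dimension $m+o(m)$ and $n+o(n)$ hidden neurons.

The map $S(y)=3y-6\operatorname{relu}(y-1/2)$ takes one neuron. It maps both $K_0=[0,1/3]$ and $K_1=[2/3,1]$ onto $[0,1]$. We can therefore store a bit string $d_0d_1\dots$, continued by zeros, as a number $y$ with $S^i(y)\in K_{d_i}$ for all $i$. The first bit is $\operatorname{relu}(3y-1)-\operatorname{relu}(3y-2)$.

For a control bit $c$ and $y\in[0,1]$, we have $cy=\operatorname{relu}(y+c-1)$. So we can select among such numbers, and we can simulate Boolean circuits with $O(1)$ neurons per gate.

A *shifter of range $k$* applies $S^i$ for any requested $0\le i\le k$. It needs $k+O(\log k)$ neurons. Indeed, put $q=\lfloor\log(k+1)\rfloor$ and split $k$ into blocks of lengths $1,2,\dots,2^{q-1}$ and $k-2^q+1$. For each block, let a control bit select between applying that many iterations and skipping them.

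Use the items from the proof of Theorem 6, now with $a=\lceil3\log T\rceil$. Choose $\mu$ with $T\le m2^{-\mu}<2T$, and put $m_0=\lfloor m2^{-\mu}\rfloor$ and $\nu=\mu+a$. Then $\nu=T/2+O(\log T)$ and $2^{T-\nu}=O(n/T)$.

Each word $v$ of length $\mu$ owns $m_0+1$ bit strings. One holds all early items at or below $v$ and has $O(n/T)$ bits. For each extension of $v$ to length $\nu$, the items below it which are not early form a *segment*, also of $O(n/T)$ bits. Order the items by depth and then lexicographically, and distribute the $2^a$ segments cyclically over the other $m_0$ strings. By (3), each of these strings has length at most

$$(1+o(1))\frac{I_T}{m}\le\frac{1+o(1)}{(1+\epsilon)^2}\cdot\frac{nT}{2}. \tag{4}$$

Route the strings by $y_{p,i}\leftarrow y_{p',i}$ as in Case 1 above, without altering them. From depth $\mu$ on, position $p=0\cdots0$ holds the strings of $[u]$. Add direct storage up to depth $\mu$, one working register, and $T+1$ coordinates for the bits of $1u$. The latter are updated by an affine shift. The dimension is $m+o(m)$.

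At depth $\nu$, select the string which contains the segment of the current word. Pass it through a shifter of range $n$ into the working register. At later depths, pass the register through the same shifter. Each time, advance by $n$ bits or by the remaining distance to the start of the segment, whichever is smaller. By (4), the register reaches the segment before depth $T-a$ and stays there.

For $|u|<\mu$, direct storage supplies the label. For $\mu\le|u|<T-a$, select the string of early items. For $|u|\ge T-a$, select the working register. In both cases a second shifter, of range $O(n/T)$, brings the item serving $u$ to the front. Read its at most $2\log T$ bits and look up $t(u)$.

All control bits arise from arithmetic on $O(T)$-bit numbers determined by $u$. The lookup concerns at most $T^2$ values of an item. Both therefore have Boolean circuits of size $T^{O(1)}$. In total there are $n+O(n/T)+T^{O(1)}$ hidden neurons. $\square$

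### Proof of Theorem 9

**Proof:** The upper bound in the first item of Theorem 8 uses only the first item of Theorem 6, with $m\ge T^5$ and $w\le2^T$. It therefore holds for all activations considered here, with logistic weights at most $2^{O(LT)}$.

For fixed $L$, this gives $O(2^T/T^2)$ neurons. Conversely, if $N\le2^T$, then the first estimate of Theorem 5(a), or the last estimate of Theorem 5(b), gives $I_T=O(mT^2)$. Hence $N\ge m=\Omega(2^T/T^2)$.

For the second item, take $L=\lfloor2^{\lambda T}\rfloor$ with $\lambda<1/2$ arbitrarily close to $1/2$. This gives at most $2^{(1-\lambda)T}$ neurons, with weights below $2^{2^T}$. Conversely, we may assume $L\le N\le2^T$. In Theorem 5(b) we then have $\log D=O(T+\log\log B)=2^{o(T)}$. Thus $I_T=O(N^2T\log D)$ yields $N\ge2^{T/2-o(T)}$. $\square$
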